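# On the Optimality of the Regression Approach to Information Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information transmission is studied over channels whose outputs are too complex for the likelihood to be evaluated. The decoder may search an arbitrary codebook exhaustively, but its metric must be efficiently computable. It is shown that one symbol-wise regression function, of polynomially larger complexity, matches the error probability of every such metric up to a factor $1+\epsilon$ and an exponentially small additive term. The same function serves all codebooks and all hidden state processes. Consequently the mismatched capacity, optimized over efficient multi-letter metrics, has a single-letter formula: it is the largest generalized mutual information of an efficient regression function. The function, an input distribution and a certified code rate can be learnt from polynomially many samples. For exponentially large input alphabets, a single-letter formula is obtained for random codebooks.

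## I. Introduction

Zhang, Wang, Shen and Liang [1] proposed a receiver for channels whose statistical model is unknown or intractable. Each output passes through a regression function, the results enter a nearest neighbor decoder, and the code rate is set by the generalized mutual information (GMI). They identified the best function within this structure, and regarded the structure itself as a compromise. This leaves the question: "Can any receiver of comparable complexity do better than symbol-wise regression?"

Without a complexity constraint the answer is classical, because the symbol-wise likelihoods are sufficient statistics. That argument is unavailable when the likelihoods cannot be computed. A metric that examines many outputs jointly might extract information that no affordable function of one output reveals. Moreover, for a fixed metric, suitable codebooks can exceed the GMI [2].

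The usual reductions of complexity theory do not apply directly either. As in [1], the decoder searches all codewords, so it runs in exponential time and consults an exponentially large table. The metric values that it sees may determine the transmitted message even when no small circuit can guess a single input bit.

Section II shows that regression is nevertheless optimal, provided that the regression function has one component per input letter. Consider $A$ letters, block length $N$, and metrics computed by circuits of size $s$. We construct a function $g$ of a single output, of size $s\cdot\mathrm{poly}(N,A,1/\epsilon,\log(1/\delta))$, such that
$$P_e(g)\le(1+\epsilon)P_e(D)+\delta$$
for every codebook and every such metric $D$. We deduce that the GMI is the exact limit of communication with efficient metrics, with a strong converse.

Section III learns $g$ and a code rate from training data, controlling the over-estimation probability of [1]. Section IV treats channels with memory, state, or high-dimensional inputs, and Section V concludes. The appendix covers the real-input channels of [1], and a channel on which efficient metrics fall far short of the Shannon capacity.

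Logarithms are natural. We write $\nu[f]=\int f\,d\nu$, and $\mathrm{poly}$ denotes a polynomial with universal coefficients.

The receiver of [1] has been generalized in [3], [4], still within prescribed families of metrics. The sample complexity of the learning algorithm in [5] grows with the cardinality of the output alphabet. Merhav's universal decoder [6] competes with a class of metrics, but on average over random codebooks and without a complexity guarantee.

The closest results known to us concern two hypotheses. Marcussen, Putterman and Vadhan [7] characterize, up to an additive error, how well small circuits distinguish two product distributions. Meyer et al. [8] prove a computational Stein's lemma. Neither treats a search over exponentially many hypotheses, or hidden states.

We borrow several tools. Improving a predictor until no simple test refutes it is the method behind regularity, pseudoentropy and multicalibration [9]–[11], and one predictor serving many decision problems is the theme of [12]. Changing one coordinate at a time is the standard hybrid argument. The steps specific to our problem are to balance all pairs of letters at all scales (Lemma 1), and to replace the search by comparisons with a few messages drawn from a model posterior (Lemmas 3 and 4).

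## II. Channels with Known Statistical Model

### A. Transmission Model and Decoding Metrics

Let $\mathcal X=\{1,\dots,A\}$, $A\ge2$, be a set of letters. A channel $W$ assigns to each letter $x$ a probability measure $W_x$ on an arbitrary measurable space $\mathcal Y$. We work under two conditions.

**(C1)** The message $\mathsf M\in\{1,\dots,M\}$ and the letter sequence $\underline{\mathsf X}\in\mathcal X^N$ have an arbitrary joint distribution $K(m,\underline x)$, called the *scheme*. Given $(m,\underline x)$, the output has law $W_{\underline x}=\bigotimes_n W_{x_n}$.

**(C2)** The decoder ranks the messages by increasing metric $D(m,\underline y)$, breaking ties by index, and outputs the first. Its error probability is $P_e(D;W)$.

A codebook is the scheme with $K(m,\underline x(m))=1/M$. General schemes will describe channels with state.

**Definition 1.** Let $\mathcal H$ be a class of measurable functions $\mathcal Y\to\{0,1\}$, called features.

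- A *section* of a function on $\mathcal Y^N$ is obtained by fixing all coordinates but one.
- $D$ is an *$\mathcal H$-metric* if, for all $m\ne m'$, every section of the indicator that $m$ is ranked before $m'$ lies in $\mathcal H$.
- A function on $\mathcal Y$ has *size* at most $S$ if a Boolean circuit with at most $S$ inputs and gates, whose inputs are features, computes it in fixed-point notation.

For example, suppose that $\mathcal Y=\{0,1\}^p$ and each $D(m,\cdot)$ has its own circuit with $s$ gates. Then $\mathcal H$ may be taken to be the circuits with $O(s)$ gates, and a function of size $S$ needs $O(sS)$ gates. Every efficient decoder $\hat m$ is included, through $D(m,\underline y)=1\{\hat m(\underline y)\neq m\}$.

Given $g:\mathcal Y\to\mathbb R^A$, put $w_x=e^{g_x}$ and
$$Z_m(\underline y)=\sum_{\underline x}K(m,\underline x)\prod_{n=1}^Nw_{x_n}(y_n),\qquad Z=\sum_mZ_m,\qquad \pi_m=\frac{Z_m}{Z}.\tag{1}$$
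The *regression decoder* outputs the first maximizer of $Z_m$, and has error probability $P_e(g;W)$. For a codebook it is the nearest neighbor rule
$$\hat m=\arg\min_m\sum_{n=1}^N\|g(y_n)-e_{x_n(m)}\|^2,$$
where $e_1,\dots,e_A$ are the unit vectors. Ideally $w/\sum_zw_z$ would be the conditional expectation of $e_{\mathsf X}$ given the output, under a uniform input. We do not assume that this ideal can be approximated.

### B. Balanced Regression Functions

Fix $N$ and $0<\delta\le\epsilon<1$. Let $\rho$ be the largest power of $1/2$ for which
$$B=\lceil\log(A/\rho)\rceil,\qquad G=AB$$
satisfy $8NG\rho\le\delta$. Then $B=O(\log(NA/\delta))$. Set
$$k=\Big\lceil\frac{32}\epsilon\Big\rceil,\qquad \eta=\frac{\epsilon}{400NA^2G},\qquad \Delta_0=\frac{\delta}{4NG}.\tag{2}$$
"Polynomial size" means size $\mathrm{poly}(N,A,1/\epsilon,\log(1/\delta))$. In the lemmas below, $g$ takes values in $[0,G]^A$, and $V$ is a channel satisfying
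$$V_x\le e^BV_{x'}\quad\text{for all }x,x'.\tag{3}$$
We write $\bar V=\sum_xV_x$.

Given $g$, the following functions $\mathcal Y\to[0,1]$ are called *elementary*:

- **(E1)** ratios $\sum_za_zh_zw_z\big/\sum_z\mu_zw_z$ with values in $[0,1]$, where $a_z,\mu_z\ge0$, $\mu\neq0$ and $h_z\in\mathcal H\cup\{1\}$;
- **(E2)** indicators of systems of at most $kA+1$ linear inequalities in $w$, strict or not;
- **(E3)** functions $\frac12+\frac1{2G}\log\big(w_x/\sum_zP(z)w_z\big)$, where $P$ is a distribution on $\mathcal X$.

A *test of order $r$* is a convex combination of products of at most $r$ elementary functions.

For each index $j=(x,x',\tau)$ with $x\ne x'$ and $\tau\in\{-G,\dots,G\}$, define a function and two measures by
$$\kappa_j=\frac{e^\tau}{w_x+e^\tau w_{x'}},\qquad \alpha_j=\kappa_jw_{x'}V_x,\qquad \beta_j=\kappa_jw_xV_{x'}.$$
If $w$ were proportional to the vector of likelihoods, we would have $\alpha_j=\beta_j$.

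**Definition 2.** The function $g$ is *balanced* for $V$ if, for all indices $j$ and all tests $f$ of order $k+1$,
$$\big|\alpha_j[f]-\beta_j[f]\big|\le\eta\,\big(\alpha_j[1]+\beta_j[1]\big).\tag{4}$$

The right side of (4) may be exponentially small, and all the indices constrain the same vector $g(y)$. We reconcile them by viewing the indices as the resistors of an electrical network.

**Lemma 1.** *Every $V$ satisfying (3) has a balanced function $g$ of polynomial size.*

*Proof:* Let $J=A(A-1)(2G+1)$ be the number of indices, and $\lambda=\eta/(6G)$. Let $\zeta$ be the largest power of $1/2$ not exceeding $\lambda^2/(8J^2)$. Starting from $g=0$, we construct functions with coordinates in $\zeta\mathbb Z\cap[0,G]$.

*The potential.* Let $\ell(u)=\log(1+e^u)$ and $u_j=g_{x'}-g_x+\tau$. Define the logistic regression losses and the potential
$$\Lambda_j=V_x[\ell(u_j)]+e^\tau V_{x'}[\ell(-u_j)],\qquad \Phi(g)=\sum_j\log\Lambda_j.$$
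At $g=0$ we have $\Lambda_j\le1+e^\tau$. For any $g$, (3) and $\ell(u)+\ell(-u)\ge1$ give $\Lambda_j\ge e^{-B}\min(1,e^\tau)$. Hence $\Phi$ can decrease by at most $3GJ$ in total.

Note that $\alpha_j=\ell'(u_j)V_x$ and $\beta_j=e^\tau\ell'(-u_j)V_{x'}$, and that
$$0\le\ell''(u)\le\ell'(u)\le\ell(u)\le2(1+|u|)\ell'(u).\tag{5}$$
Since $|u_j|\le2G$, it follows that $\Lambda_j\le6G(\alpha_j[1]+\beta_j[1])$.

*The descent direction.* Suppose that $g$ is not balanced. By convexity, (4) fails for some index $j_0=(a,b,\tau_0)$ and a single product $f$. Thus
$$\big|\alpha_{j_0}[f]-\beta_{j_0}[f]\big|>\lambda\Lambda_{j_0}.$$
For each $y$, form a network on $\mathcal X$ in which $j=(x,x',\tau)$ joins $x$ to $x'$ with conductance $c_j=\kappa_jw_xw_{x'}/\Lambda_j$. Let $v(y)\in\mathbb R^A$ be the voltages when a current $fc_{j_0}$ flows from $a$ to $b$. That is, $v$ is the unique solution of $v_b=0$ and
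$$\sum_{j=(x,x',\tau)}c_j(r_x-r_{x'})(v_x-v_{x'})=fc_{j_0}(r_a-r_b)\quad\text{for all }r\in\mathbb R^A.\tag{6}$$
Taking $r=v$ gives $c_{j_0}v_a^2\le fc_{j_0}v_a$, so $0\le v_a\le1$. Every voltage other than $v_a,v_b$ is a weighted average of its neighbors. By the maximum principle, $v(y)\in[0,1]^A$.

Now take $r_x=w_x^{-1}\,dV_x/d\bar V$. The signed measure $(\alpha_j-\beta_j)/\Lambda_j$ has density $c_j(r_x-r_{x'})$ with respect to $\bar V$. Integrating (6) therefore yields
$$\frac{d}{dt}\Phi(g+tv)\Big|_{t=0}=\sum_j\frac{(\alpha_j-\beta_j)[v_{x'}-v_x]}{\Lambda_j}=-\frac{(\alpha_{j_0}-\beta_{j_0})[f]}{\Lambda_{j_0}}.$$
By (5) and $|v_x-v_{x'}|\le1$, each $\log\Lambda_j$ has second derivative at most one along this line. A step $t=\pm\lambda/J$ thus decreases $\Phi$ by at least $\lambda^2/(2J)$.

*Rounding and compression.* Round each coordinate of $g+tv$ to $\zeta\mathbb Z$ with error at most $\zeta$. Since $\ell'\le\ell$, this increases $\Phi$ by at most $2J\zeta\le\lambda^2/(4J)$.

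Next, at each $y$, sort the coordinates, shorten every consecutive gap larger than $B$ to $B$, and shift the smallest coordinate to zero. All coordinates now lie in $\zeta\mathbb Z\cap[0,G]$. Each difference $\xi=g_{x'}-g_x$ is either unchanged, or moves toward zero while keeping its sign and a magnitude of at least $B$. The derivative in $\xi$ of the integrand of $\Lambda_j$ has the sign of
$$e^\xi\,\frac{dV_x}{d\bar V}-\frac{dV_{x'}}{d\bar V}.$$
By (3) this is nonnegative for $\xi\ge B$ and nonpositive for $\xi\le-B$. So compression increases no $\Lambda_j$.

Each round decreases $\Phi$ by at least $\lambda^2/(4J)$. A balanced function is reached within $12GJ^2/\lambda^2$ rounds.

*The size.* Given $g(y)$, a product $f$ can be evaluated to $q$ bits with additional size $\mathrm{poly}(A,B,k,1/\zeta,q)$, for the following reasons.

- In (E1), scale so that $\max\mu_z=1$. The denominator lies in $[1,Ae^G]$, and $a_z\le Ae^G$ unless $h_z\equiv0$. Fixed-point arithmetic suffices, and likewise for (E3).
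- In (E2), each inequality is a linear threshold function of the $A(G/\zeta+1)$ indicators of the possible values of the coordinates of $g$. Every threshold function of $n$ bits has a representation with integer weights of $O(n\log n)$ bits [13]. It can therefore be evaluated exactly.

The conductances lie in $[e^{-O(G)},e^{O(G)}]$, and the $\Lambda_j$ are constants built into the circuit. So (6) can be solved to the required accuracy with polynomially many gates. Each round adds polynomial size to the existing circuit. **Q.E.D.**

Once all other outputs in a block are fixed, they act on the remaining output through an arbitrary vector of weights on the letters. Balance extends to such weights.

**Lemma 2.** *Let $g$ be balanced for $V$. For $x\neq x'$, $\mu\in[0,\infty)^A$ with $\mu_x,\mu_{x'}>0$, and any test $f$ of order $k$,*
$$\left|V_x\Big[\frac{fw_{x'}}{\mu\cdot w}\Big]-V_{x'}\Big[\frac{fw_x}{\mu\cdot w}\Big]\right|\le6\eta\,V_x\Big[\frac{w_{x'}}{\mu_xw_x+\mu_{x'}w_{x'}}\Big].$$

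*Proof:* Let $\omega=\mu_{x'}/\mu_x$, let $\tau\in\{-G,\dots,G\}$ be nearest to $\log\omega$, and let $j=(x,x',\tau)$. On $t\in[e^{-G},e^G]$, the ratio $(1+e^\tau t)/(1+\omega t)$ varies by a factor of at most two:

- if $|\log\omega|\le G$, it lies between $1$ and $e^\tau/\omega\in[e^{-1/2},e^{1/2}]$;
- if $\omega>e^G$, it lies in $[e^\tau/\omega,2e^\tau/\omega]$;
- if $\omega<e^{-G}$, it lies in $[1,2]$.

Hence there is a constant $c>0$ with
$$\tfrac12c\kappa_j\le(\mu_xw_x+\mu_{x'}w_{x'})^{-1}\le c\kappa_j.$$
The function $\chi=(c\kappa_j\,\mu\cdot w)^{-1}$ is then of type (E1). The left side of the claim equals $c|(\alpha_j-\beta_j)[f\chi]|$. Applying (4) to the constant test gives $\beta_j[1]\le2\alpha_j[1]$. Applying it to $f\chi$ gives the bound $3\eta c\,\alpha_j[1]$, which is at most the right side. **Q.E.D.**

### C. Optimal Output Processing

Fix a scheme $K$, and let $g$ be balanced for $V$. A *block test* is a family of functions $\phi_m:\mathcal Y^N\to[0,1]$ whose sections are tests of order $k$. We show that block tests cannot tell the true message from a message drawn according to $\pi$.

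Let $\mathcal K$ be the finite set of nonzero restrictions $K'(m,\underline x)=K(m,\underline x)1\{\underline x\in\mathcal S\}$, $\mathcal S\subseteq\mathcal X^N$. We do not normalize them. For $K'\in\mathcal K$, define $Z'$ and $\pi'$ by (1), and let $\mathbf E'$ denote integration against $K'(m,\underline x)V_{\underline x}(d\underline y)$. For $K'=K$ we omit the primes. Put
$$F(K')=\mathbf E'[1-\pi'_{\mathsf M}],\qquad F^*=\max_{K'\in\mathcal K}F(K'),\qquad\theta=(1+3\eta A^2)^N-1.$$
By (2), $\theta\le\epsilon/64$.

**Lemma 3.** *For every $K'\in\mathcal K$ and every block test $\phi$,*
$$\Big|\mathbf E'[\phi_{\mathsf M}]-\mathbf E'\Big[\sum_m\pi'_m\phi_m\Big]\Big|\le\theta F^*.$$

*Proof:* For $0\le n\le N$, define
$$\Gamma^n_{\underline x,\underline x'}=\bigotimes_{i\le n}w_{x_i}V_{x'_i}\ \otimes\ \bigotimes_{i>n}w_{x'_i}V_{x_i},$$
$$F_n(K',\phi)=\sum_{m\ne m'}\sum_{\underline x,\underline x'}K'(m,\underline x)K'(m',\underline x')\,\Gamma^n_{\underline x,\underline x'}\Big[\frac{\phi_m}{Z'}\Big].$$
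Then $F_0=\mathbf E'[(1-\pi'_{\mathsf M})\phi_{\mathsf M}]$ and $F_N=\mathbf E'[\sum_{m\ne\mathsf M}\pi'_m\phi_m]$. The quantity to be bounded is thus $|F_0-F_N|$. Let $F_n^*=\max_{K'}F_n(K',1)$, so that $F_0^*=F^*$.

In passing from $n-1$ to $n$, a nonzero term changes only if $x=x_n$ and $x'=x'_n$ differ. Fix the outputs other than $y_n$. Then $Z'=\mu\cdot w(y_n)$ with $\mu_x,\mu_{x'}>0$. Moreover,
$$\mu_xw_x+\mu_{x'}w_{x'}=Z'',$$
where $Z''$ belongs to the restriction $K''\in\mathcal K$ of $K'$ to sequences whose $n$th letter lies in $\{x,x'\}$. Lemma 2, integrated over the other outputs, gives
$$\Big|(\Gamma^n_{\underline x,\underline x'}-\Gamma^{n-1}_{\underline x,\underline x'})\Big[\frac{\phi_m}{Z'}\Big]\Big|\le6\eta\,\Gamma^{n-1}_{\underline x,\underline x'}\Big[\frac1{Z''}\Big].$$
For a fixed unordered pair $\{x,x'\}$, the weighted sum of the right sides is at most $6\eta F_{n-1}(K'',1)$. There are fewer than $A^2/2$ such pairs, so
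$$|F_n(K',\phi)-F_{n-1}(K',\phi)|\le3\eta A^2F^*_{n-1}.$$
With $\phi=1$ this yields $F_n^*\le(1+3\eta A^2)^nF^*$. Summing over $n$ proves the lemma. **Q.E.D.**

The event that an exhaustive search succeeds need not be a block test, but it can be bounded by one. For two channels, let
$$\Delta(W,V)=\max_x\sup_f|W_x[f]-V_x[f]|,$$
where $f$ ranges over the tests of order $k$ associated with $g$.

**Lemma 4.** *Let $g$ be balanced for $V$. For every scheme, every $\mathcal H$-metric $D$, and all channels $W,W'$,*
$$P_e(g;W')\le(1+\epsilon)P_e(D;W)+N\Delta(W',V)+2N\Delta(W,V).$$

*Proof:* Write $\hat\pi=\max_m\pi_m$ and $\mathcal E=\mathbf E[1-\hat\pi]$. Define $\mathcal E'$ in the same way for $K'\in\mathcal K$.

*Bounding $F^*$.* Every family $\pi'$ is a block test, by (E1). Since $1-\sum_m(\pi'_m)^2\le2(1-\max_m\pi'_m)$, Lemma 3 with $\phi=\pi'$ gives
$$F(K')\le2\mathcal E'+\theta F^*.$$
Since $K'\le K$ and $\sum_m\pi'_m\pi_m\le\max_m\pi'_m$, Lemma 3 with $\phi=\pi$ gives
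$$F(K)\ge\mathbf E'[1-\pi_{\mathsf M}]\ge\mathcal E'-\theta F^*.$$
Choose $K'$ attaining $F^*$, and also use the first inequality for $K$ itself. We obtain $F^*\le4\mathcal E+5\theta F^*$, hence $F^*\le8\mathcal E$.

*Two block tests.* Let $h_{m,m'}$ indicate that $m'=m$ or that $D$ ranks $m$ before $m'$. Define
$$\phi^-_m=1\{\text{the regression decoder outputs }m,\ \pi_m\ge1/k\},\qquad \phi^+_m=\Big(\sum_{m'}\pi_{m'}h_{m,m'}\Big)^k.$$
If $D$ selects $m$, then $\phi_m^+=1$.

To see that both are block tests, fix all outputs but one. Write $Z_{m'}=\sum_z\mu_{m',z}w_z$ and $\mu_z=\sum_{m'}\mu_{m',z}$.

A message $m'$ can have $\pi_{m'}\ge1/k$ only if $\mu_{m',z}\ge\mu_z/k>0$ for some $z$. At most $kA$ messages qualify, and this list does not depend on the free output. So the section of $\phi_m^-$ is of type (E2).

For each $z$ with $\mu_z>0$, draw a message $m_z$ with probabilities $\mu_{\cdot,z}/\mu_z$. The section of $\sum_{m'}\pi_{m'}h_{m,m'}$ is the expectation of
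$$\frac{\sum_z\mu_zh_{m,m_z}w_z}{\mu\cdot w},$$
which is of type (E1). Its $k$th power is therefore a test of order $k$.

*Their values under $\pi$.* At every $\underline y$,
$$\sum_m\pi_m\phi_m^-\ge\hat\pi-\frac4k(1-\hat\pi),\qquad \sum_m\pi_m\phi_m^+\le\hat\pi+\frac4k(1-\hat\pi).\tag{7}$$
The first sum is $\hat\pi\,1\{\hat\pi\ge1/k\}$, which gives the first bound.

For the second, lay the messages along $[0,1]$ in the order given by $D$, as intervals of lengths $\pi_m$. If $t$ lies in the interval of $m$, then $\phi_m^+\le(1-(t-\hat\pi)_+)^k$. Integration bounds the sum by $\hat\pi+1/(k+1)$, which suffices when $\hat\pi\le3/4$. Otherwise let $a\le1/4$ be the mass ranked before the heaviest message. The sum is then at most
$$a+\hat\pi(1-a)^2+(1-\hat\pi)^{k+1}\le\hat\pi+4^{-k}(1-\hat\pi),$$
because $\hat\pi(2-a)\ge1$. This proves (7).

*Conclusion.* We have $4/k+8\theta\le\epsilon/4$. Lemma 3, (7) and $F^*\le8\mathcal E$ give
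$$1-\mathbf E[\phi^-_{\mathsf M}]\le(1+\epsilon/4)\mathcal E,\qquad 1-\mathbf E[\phi^+_{\mathsf M}]\ge(1-\epsilon/4)\mathcal E.$$
Replacing $V$ by another channel one coordinate at a time gives
$$P_e(g;W')\le1-\mathbf E[\phi^-_{\mathsf M}]+N\Delta(W',V),\qquad 1-\mathbf E[\phi^+_{\mathsf M}]\le P_e(D;W)+N\Delta(W,V).$$
The lemma follows, since $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon\le2$. **Q.E.D.**

Call $g$ *fitted* to $W$ if it is balanced for some $V$ that satisfies (3) and $\Delta(W,V)\le\Delta_0$. We arrive at our main result.

**Proposition 1.** *For every channel $W$, class $\mathcal H$, length $N$, and $0<\delta\le\epsilon<1$, there is a function $g$ of size $\mathrm{poly}(N,A,1/\epsilon,\log(1/\delta))$ that is fitted to $W$. Every fitted function satisfies*
$$P_e(g;W)\le(1+\epsilon)P_e(D;W)+\delta\tag{8}$$
*simultaneously for all schemes of length $N$ and all $\mathcal H$-metrics $D$.*

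*Proof:* Let
$$V_x=(1-\rho)W_x+\frac\rho A\sum_zW_z.\tag{9}$$
Then $V_x\le\sum_zW_z\le(A/\rho)V_{x'}$, so (3) holds. Also $\Delta(W,V)\le\rho\le\Delta_0/2$. Lemma 1 supplies a fitted function. Lemma 4 with $W'=W$ gives (8), as $3N\Delta_0\le\delta$. **Q.E.D.**

The size bound does not depend on the number of messages or on the output space. Since $\delta=e^{-N^2}$ costs only polynomial size, error exponents are preserved as well as rates.

### D. A Single-Letter Rate Formula

For an input distribution $P$, define
$$\iota(x,y)=\log\frac{w_x(y)}{\sum_zP(z)w_z(y)},\qquad I(P,g;W)=\sum_xP(x)W_x[\iota(x,\cdot)],$$
and $C_g=\max_PI(P,g;W)$. Here $I(P,g;W)$ is the GMI, with its scaling parameter absorbed into $g$.

Since $\sum_xP(x)e^{\iota(x,y)}=1$, Markov's inequality and the union bound give the usual estimate for a codebook drawn i.i.d. from $P$. For every $t$, the ensemble error probability of the regression decoder is at most
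$$\Pr\Big[\sum_n\iota(\mathsf X_n,\mathsf Y_n)<t\Big]+Me^{-t}.\tag{10}$$
For bounded $g$, all rates below $C_g$ are therefore achievable. The converse holds for arbitrary codebooks and multi-letter metrics.

**Proposition 2.** *Let $g$ be fitted to $W$, and let $\gamma>0$. For every codebook of length $N$ with $\frac1N\log M\ge C_g+2\gamma$, and every $\mathcal H$-metric $D$,*
$$P_e(D;W)\ge1-2\epsilon-\frac{1+\log^2((N+1)A)}{N\gamma^2}-e^{2-N\gamma}.\tag{11}$$

*Proof:* We construct a channel for which $g$ is nearly matched. Put
$$q_x=\frac{w_x}{\sum_zw_z},\qquad \nu_x=\bar V[q_x],\qquad \tilde V_x=\frac{q_x\bar V}{\nu_x}.$$
Apply Lemma 2 with $\mu=(1,\dots,1)$ and sum over $x'\ne x$. For every test $f$ of order $k$,
$$|V_x[f]-\bar V[fq_x]|\le\eta_1:=6\eta A\le\frac{\epsilon}{100NG}.$$
Thus $|\nu_x-1|\le\eta_1$ and $\Delta(\tilde V,V)\le2\eta_1$. Lemma 4 now gives
$$P_e(g;\tilde V)\le P_e(D;W)+2\epsilon.\tag{12}$$

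By (E3), any two channels satisfy
$$|I(P,g;W)-I(P,g;W')|\le2G\,\Delta(W,W').\tag{13}$$
The information density of $(P,\tilde V)$ differs from $\iota$ by at most $\log\frac{1+\eta_1}{1-\eta_1}\le3\eta_1$. So the Shannon capacity $\tilde C$ of $\tilde V$ obeys
$$\tilde C\le C_g+2G(2\eta_1+\Delta_0)+3\eta_1\le C_g+1/N.$$

It remains to apply Wolfowitz's argument to $\tilde V$. The capacity-achieving output law $Q^*$ satisfies $\mathrm{KL}(\tilde V_x\|Q^*)\le\tilde C$ for all $x$ [14]. Let
$$Q=\frac N{N+1}Q^*+\frac1{(N+1)A}\sum_z\tilde V_z.$$
Under $\tilde V_x$, the variable $\log(d\tilde V_x/dQ)$ has mean at most $\tilde C+1/N$. Its second moment is at most $1+\log^2((N+1)A)$, since the density is at most $(N+1)A$ and $r\log^2r\le1$ on $(0,1]$.

By Chebyshev's inequality, the block log-likelihood ratio against $Q^{\otimes N}$ exceeds $NC_g+2+N\gamma$ with probability at most the fraction in (11). The decoding regions are disjoint, so the probability of decoding correctly without exceeding this level is at most $e^{NC_g+2+N\gamma}/M\le e^{2-N\gamma}$. Together with (12), this proves (11). **Q.E.D.**

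Consider now a sequence of channels with outputs in $\{0,1\}^p$ and polynomially many inputs. Call $R$ *efficiently achievable* if, for some $c$ and all large $p$, there are a codebook and a metric such that:

- $p\le N\le p^c$ and $M\ge e^{NR}$;
- each $D(m,\cdot)$ has a Boolean circuit with at most $p^c$ gates;
- the error probability tends to zero as $p\to\infty$.

Let $\mathcal G(S)$ be the set of functions into $[-S,S]^A$ that have Boolean circuits with at most $S$ gates.

**Corollary 1.** *The supremum of the efficiently achievable rates is*
$$C_{\mathrm{eff}}=\sup_{c\in\mathbb N}\ \liminf_{p\to\infty}\ \sup_{g\in\mathcal G(p^c)}\ \max_P\ I(P,g;W).$$
*At any larger rate, the error probability of codes meeting the first two requirements has upper limit one.*

*Proof:* For achievability use (10), with $N=p^{2c+1}$ and $t/N$ a constant strictly between $R$ and the lower limit in the formula. Since $|\iota|\le2p^c$, both terms vanish, the first by Chebyshev's inequality.

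For the converse, fix $\epsilon=\delta$ and take $\mathcal H$ to be the circuits with $O(p^c)$ gates. Proposition 1 gives a fitted $g\in\mathcal G(p^{c'})$ for some $c'$. If $R$ exceeds the displayed expression, then $R\ge C_g+2\gamma$ for some $\gamma>0$ and infinitely many $p$. By (11), the upper limit of the error probability is at least $1-2\epsilon$. Let $\epsilon\to0$. **Q.E.D.**

Thus whatever a special codebook gains over the GMI of a fixed efficient metric is recovered by an i.i.d. codebook and a polynomially larger regression function.

## III. Learning Based Information Transmission

### A. Problem Formulation

Now $W$ is unknown. The training set $\mathcal T$ contains $L$ independent outputs for each letter. They may come from pilots or from a simulator, as in scenarios (A) and (B) of [1].

The learner returns a function $g_{\mathcal T}$, an input distribution $P_{\mathcal T}$ and a rate $R_{\mathcal T}$. As in [1], the rate may exceed the GMI of the learnt design with probability at most a target $\mathcal P_{\rm oe}$. We measure the loss in rate against the best codebook and the best $\mathcal H$-metric chosen with knowledge of $W$.

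### B. Proposed Algorithm

---

**Input:** $\mathcal T,\mathcal H,N,\epsilon,\delta$. **Output:** $g_{\mathcal T},P_{\mathcal T},R_{\mathcal T}$.

1. Form the empirical channel $\hat W$, and define $V$ by (9) with $\hat W$ in place of $W$.
2. Run the descent of Lemma 1 on $V$, and let $g_{\mathcal T}$ be the result.
3. Let $P_{\mathcal T}$ maximize $I(P,g_{\mathcal T};V)$.
4. Set $R_{\mathcal T}=I(P_{\mathcal T},g_{\mathcal T};V)-1/(2N)$.

---

**Proposition 3.** *Let $\mathcal H$ be countable, with VC dimension $d\ge1$, and suppose that*
$$L\ge\frac{d+\log(1/\mathcal P_{\rm oe})}{\delta^2}\,\mathrm{poly}\big(N,A,1/\epsilon,\log(1/\delta)\big).$$
*For every channel $W$, the following hold together with probability at least $1-\mathcal P_{\rm oe}$:*

1. *$g_{\mathcal T}$ has polynomial size, and satisfies (8) for all schemes and all $\mathcal H$-metrics.*
2. *There is no over-estimation: $R_{\mathcal T}\le I(P_{\mathcal T},g_{\mathcal T};W)$.*
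3. *For every $\gamma>0$, the converse (11) holds at all rates of at least $R_{\mathcal T}+1/N+2\gamma$.*

*Proof:* Consider any function that the algorithm can output, and any product of at most $k$ of its elementary functions. By the last part of the proof of Lemma 1, this product is uniformly within $\Delta_0/8$ of a $[0,1]$-valued function of size $S$, for one fixed polynomial size $S$.

The level sets of such functions have size $O(S)$. There are $S^{O(S)}$ circuits of that size. By Sauer's lemma, each circuit input has at most $(en/d)^d$ possible patterns on $n\ge d$ points. So the level sets form a class of VC dimension $O(dS\log S)$.

For a class of VC dimension $d'$, a sample of size $O(t^{-2}(d'\log(1/t)+\log(1/\beta)))$ estimates all probabilities within $t\le1/2$, except with probability $\beta$ [15]. Use this for each letter with $t=\Delta_0/4$ and $\beta=\mathcal P_{\rm oe}/A$, and integrate over the levels. With probability at least $1-\mathcal P_{\rm oe}$,
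$$\Delta(W,\hat W)\le\Delta_0/2,\qquad\text{so}\qquad\Delta(W,V)\le\Delta_0/2+\rho\le\Delta_0.$$
On this event $g_{\mathcal T}$ is fitted to $W$, and Proposition 1 gives the first claim. By (13), the values of $I(P,g_{\mathcal T};\cdot)$ under $W$ and $V$ differ by at most $1/(2N)$ for every $P$. This gives the second claim, and also $C_{g_{\mathcal T}}\le R_{\mathcal T}+1/N$. Proposition 2 gives the third. **Q.E.D.**

The conclusion of [1] asks how to assess a learnt design from the training data alone. Here $R_{\mathcal T}$ is certified on both sides. Smaller rates are achievable with the learnt function, and no $\mathcal H$-metric of length $N$ is reliable at appreciably larger rates. The proposition bounds the training length and the size of the receiver. It does not bound the training time, which includes the search for a violated test.

## IV. Discussion on Extensions

### A. Channels with Memory and State

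Suppose that the $n$th output depends on the input and on a hidden state with finitely many values. Take the pair (input, state) as the letter. Any state process that does not react to the outputs then defines a scheme in (C1). This covers intersymbol interference, finite-state fading, and coded interference from other users.

Proposition 1 applies as stated, and one function $g$ serves every law of the state process. For Markov states, the forward recursion computes $Z_m$ with $O(NA^2)$ arithmetic operations. Inserting a learnt symbol-wise function into a model-based recursion, as in ViterbiNet [16], is therefore an optimal architecture in the sense of (8). Proposition 3 applies when the states are observed during training.

### B. Channels with General Inputs

For large antenna arrays, or the super symbols of [1], a cost polynomial in $A$ is too high. For i.i.d. codebooks there is a single-letter characterization at a cost polynomial in the number of bits per input.

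Let $\mathcal X$ be finite, and let $P(x)\ge e^{-b}$ for all $x$, with $b\ge1$. Consider metrics $D(\underline x,\underline y)$ of the codeword and the output, and count ties as errors. Let $\mathcal H_2$ be a class of binary functions of $(x,x',y)$. Call $D$ *admissible* if every section, in the variables $(x_n,x'_n,y_n)$, of
$$c(\underline x,\underline x',\underline y)=1\{D(\underline x',\underline y)\le D(\underline x,\underline y)\}$$
lies in $\mathcal H_2$. Write $\tilde h(x,x',y)=h(x,x',y)-h(x',x,y)$.

For a bounded function $\psi$ that is antisymmetric in $(x,x')$, define
$$I_{\rm pair}(\psi)=-\mathbf E\log\sum_{x'}P(x')e^{-\psi(\mathsf X,x',\mathsf Y)},$$
where $\mathsf X\sim P$ and $\mathsf Y\sim W_{\mathsf X}$. For $\psi=g_x-g_{x'}$ this is the GMI.

**Proposition 4.** *For each $N$ there is a function $\psi=\sum_ia_i\tilde h_i$, with at most $128bN^2$ terms $h_i\in\mathcal H_2$ and $\sum_i|a_i|\le8bN$, such that the following hold for the i.i.d. $P$ ensemble.*

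1. *Every rate below $I_{\rm pair}(\psi)$ is achieved by selecting the message $m$ for which $\sum_n\psi(x_n(m),x_n(m'),y_n)>0$ for all $m'\ne m$.*
2. *Every admissible metric of length $N$ has ensemble error probability at least $1/8$ whenever $\log(M-1)\ge NI_{\rm pair}(\psi)+4b\sqrt N$.*

*Proof:* Given the transmitted word and the output, an independent codeword makes the sum nonpositive with probability at most $\prod_n\sum_{x'}P(x')e^{-\psi(x_n,x',y_n)}$. The law of large numbers and the union bound prove the first claim, for any $\psi$.

Let $\lambda=1/(8N)$. For a finite list of features, initially empty, maximize
$$I_{\rm pair}\Big(\sum_ia_i\tilde h_i\Big)-\lambda\|a\|_1.$$
The term $x'=\mathsf X$ shows that $I_{\rm pair}\le b$. So the maximum exists, lies in $[0,b]$, and has $\|a\|_1\le b/\lambda$. At the maximizer $\psi$, draw $\mathsf X'$ from the kernel
$$T(x'|x,y)\propto P(x')e^{-\psi(x,x',y)}.$$
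In the direction $\tilde h$, the first derivative of $I_{\rm pair}$ is $\mathbf E\tilde h(\mathsf X,\mathsf X',\mathsf Y)$, and the second derivative is everywhere at least $-1$.

If $|\mathbf E\tilde h|>2\lambda$ for some $h\in\mathcal H_2$, add $h$ to the list. A step of $\pm\lambda$ shows that the maximum rises by at least $\lambda^2/2$. After at most $2b/\lambda^2$ additions, $|\mathbf E\tilde h|\le2\lambda$ for all $h$.

Optimality under scaling of $a$ gives $\mathbf E\psi=\lambda\|a\|_1\ge0$. Hence $\log(T(\mathsf X'|\mathsf X,\mathsf Y)/P(\mathsf X'))$ has mean $I_{\rm pair}(\psi)-\mathbf E\psi\le I_{\rm pair}(\psi)$. Since $T/P\le e^b$, its second moment is at most $b^2+1$.

Take $N$ independent copies of $(\mathsf X,\mathsf X',\mathsf Y)$. Exchange $\mathsf X_n$ and $\mathsf X'_n$ one position at a time. Each exchange alters $\mathbf Ec$ by at most $2\lambda$. Since $c(\underline x,\underline x',\underline y)+c(\underline x',\underline x,\underline y)\ge1$, we get $\mathbf Ec\ge1/2-N\lambda=3/8$.

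Put $t=NI_{\rm pair}(\psi)+4b\sqrt N$. By Chebyshev's inequality, the event
$$\Big\{c=1,\ \sum_n\log(T/P)\le t\Big\}$$
has probability at least $1/4$. Let $r$ be its conditional probability given $(\underline{\mathsf X},\underline{\mathsf Y})$. By a change of measure, an independent codeword has $c=1$ with conditional probability at least $re^{-t}$. If $M-1\ge e^t$, the conditional error probability is at least $1-e^{-r}\ge r/2$. Averaging gives $1/8$. **Q.E.D.**

## V. Conclusion

With one regression component per letter, the receiver structure of [1] is optimal up to a polynomial increase in complexity. No efficient metric has an appreciably smaller error probability on any codebook, the GMI is the exact rate limit, and that limit can be certified from training data.

Two issues remain. Our polynomials have large degree, so the construction establishes optimality without being a practical design. For exponentially large input alphabets, we have treated only i.i.d. codebooks, with a weak converse.

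## Appendix: Case Studies

*1) SIMO channel with arbitrary distortion.* Let the output be any memoryless, possibly random, function of $\mathbf h\mathsf X+\mathsf Z$, with real input $\mathsf X$ and $\mathsf Z\sim\mathcal N(0,\mathbf I)$. This includes the real unquantized, one-bit and dithered models of [1]. Consider any codebook with $\|\underline x(m)\|^2\le N$.

Round each symbol toward zero to a grid of spacing $\lambda\le1$, which has $A\le2\sqrt N/\lambda+1$ relevant points. The mean of the Gaussian block moves by at most $\omega=\lambda\sqrt N\|\mathbf h\|$. In either direction, the log-likelihood ratio exceeds $\omega^2/2+\omega\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. Choose $\lambda$ so that this level is at most $\log(1+\epsilon)$. The probability of any event under either word is then at most $1+\epsilon$ times its probability under the other, plus $\delta$.

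Apply this comparison before and after (8). When the original codewords are sent and the regression decoder uses the rounded ones,
$$P_e(g)\le(1+\epsilon)^3P_e(D)+7\delta,$$
with $g$ of size $\mathrm{poly}(N,\|\mathbf h\|,1/\epsilon,\log(1/\delta))$. So these channels need no finite-input assumption.

*2) A channel that is easy to simulate and hard to invert.* Suppose that $F$ is a one-way permutation with a hard-core bit $\mathrm{hc}$, secure against polynomial-size circuits [17]. For a binary input and uniform $\mathsf U$, let
$$\mathsf Y=\big(F(\mathsf U),\ \mathrm{hc}(\mathsf U)\oplus\mathsf X\big).$$
The output determines the input, so the Shannon capacity is $\log2$. Yet small circuits cannot distinguish $W_0$ from $W_1$. Uniformly over $P$ and $g\in\mathcal G(p^c)$, Jensen's inequality gives
$$I(P,g;W)=W_0\Big[\sum_xP(x)\iota(x,\cdot)\Big]+o(1)\le o(1).$$
Corollary 1 yields $C_{\rm eff}=0$.

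On the other hand, the efficient scores $1\{y_n=(F(u),\mathrm{hc}(u))\}$, taken over all $(u,n)$, reveal every input. A decoder allowed to combine exponentially many metric values arbitrarily would make no errors. The ranking in (C2) is therefore essential, and Proposition 1 cannot be obtained from a data processing argument on the metric values.
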